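\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{itheorem}[theorem]{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{question*}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Eh}{\widehat{E}}
\newcommand{\Es}{E^\star}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\vol}{vol}
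\DeclareMathOperator{\tr}{tr}

\title{Confidence Ellipsoids Beyond the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the task of covering most of an arbitrary point set or distribution in $\R^d$ by an ellipsoid of small volume. Suppose that some ellipsoid $\Es$ has coverage $1-\alpha$. Gao, Shan, Srinivas and Vijayaraghavan showed how to reach coverage $1-O(\alpha/\gamma)$ in polynomial time while losing a factor $(4\beta)^{2\gamma(d+1)}$ in volume, where $\beta$ is the condition number of $\Es$. In this bound a single long or short axis is paid for in a constant fraction of all dimensions. \emph{Which feature of $\Es$ really determines the volume that can be reached efficiently?}

We show that it is the geometric mean of the $(1-\gamma)d$ longest semi-axes of $\Es$. For all fixed $0<\alpha<\gamma<1$, a deterministic polynomial time algorithm finds an ellipsoid with coverage $1-\alpha/\gamma$ whose volume radius is at most $1+O(\log d/d)$ times this mean. No bound on the condition number is needed. When the axes decay by a power law, the loss per dimension drops from a power of $d$ to a constant. For $\beta$-conditioned ellipsoids, the loss in volume is at most $(2d+2)^{\gamma/(1-\gamma)}\beta^{\gamma d}$. Under the Small Set Expansion hypothesis the exponent $\gamma$ is optimal, and the bound on the volume radius is optimal up to $d^{o(1)}$ for \emph{every} polynomially bounded profile of axis lengths. The algorithm rests on a way of dividing the logarithm of the volume of an enclosing ellipsoid among the points, which comes from the operator monotonicity of the logarithm.
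\end{abstract}

\section{Introduction}

A confidence set is informative only when it is small. In high dimensions one usually looks for it among ellipsoids, which can follow the correlations in the data and still have a short description. This leads to the following problem. Given a multiset $A=\{a_1,\dots,a_n\}$ of arbitrary points in $\R^d$ and a miscoverage level $\alpha\in(0,1)$, solve
\begin{equation}\label{eq:problem}
\min\ \vol(E)\quad\text{s.t.}\quad E\text{ is an ellipsoid and } |E\cap A|\ge(1-\alpha)n .
\end{equation}
The optimum is Rousseeuw's minimum volume ellipsoid estimator \cite{Rou85}. If $A$ is a large sample from a distribution, the optimum is also an approximate confidence set for that distribution \cite{SN05}.

For $\alpha=0$, problem \eqref{eq:problem} is the minimum volume enclosing ellipsoid (MVEE) problem, which is convex \cite{Tod16}. With outliers it is NP-hard even to decide whether the optimum is zero \cite{Kha95}. Any guarantee therefore has to depend on the shape of the ellipsoid $\Es$ that we compete with. The best one we are aware of is due to Gao, Shan, Srinivas and Vijayaraghavan \cite[Theorem~1.1]{GSSV25b}. Let $\Es$ be feasible for \eqref{eq:problem}, and let $\beta$ be its \emph{condition number}, the ratio of its longest to its shortest axis. For any $\gamma\in(0,1)$, their randomized polynomial time algorithm returns an ellipsoid $\Eh$ with
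\begin{equation}\label{eq:old}
\Gamma:=\Big(\frac{\vol(\Eh)}{\vol(\Es)}\Big)^{1/d}\le(4\beta)^{2\gamma(1+1/d)}
\qquad\text{and}\qquad
|\Eh\cap A|\ge\Big(1-\frac{c\alpha}{\gamma}\Big)n ,
\end{equation}
where $c$ is a universal constant. They also show that, under the Small Set Expansion (SSE) hypothesis, a small power of $\beta$ must be lost when the miscoverage may exceed $\alpha$ only slightly.

These results leave the trade-off between volume and coverage undetermined. They also measure the shape of $\Es$ by its two extreme axes alone. A ball that has been stretched by a factor $\beta$ in just one direction receives the same bound $\beta^{\Theta(\gamma d)}$ as the hardest $\beta$-conditioned ellipsoid. If the axes decay by a power law, then $\beta$ is a power of $d$, and \eqref{eq:old} gives a constant $\Gamma$ only at miscoverage of order $\alpha\log d$.

\begin{tcolorbox}
\begin{question*}
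Suppose that an unknown ellipsoid with semi-axes $\sigma_1\ge\dots\ge\sigma_d$ misses at most an $\alpha$ fraction of the points. As a function of $\sigma_1,\dots,\sigma_d$, how small an ellipsoid can we find in polynomial time if we may miss an $\alpha/\gamma$ fraction?
\end{question*}
\end{tcolorbox}

\subsection{Our Results}

An ellipsoid $E$ is an affine image of the unit ball, with semi-axes $\sigma_1\ge\dots\ge\sigma_d\ge0$. Its \emph{volume radius} $r(E)=(\sigma_1\cdots\sigma_d)^{1/d}$ is the radius of a ball of the same volume, so that $\Gamma=r(\Eh)/r(\Es)$. The \emph{trimmed radius} is the same geometric mean with the shortest $\gamma d$ axes left out:
\begin{equation}\label{eq:trimmed}
r_\gamma(E)=\big(\sigma_1\cdots\sigma_{q-1}\,\sigma_q^{\,k-q+1}\big)^{1/k},
\qquad k=(1-\gamma)d,\quad q=\lceil k\rceil .
\end{equation}
For integer $k$ this is just $(\sigma_1\cdots\sigma_k)^{1/k}$. Throughout, inputs and parameters are rational, polynomial time refers to their bit length, and logarithms are natural.

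\begin{theorem}[Competing with arbitrary ellipsoids]\label{thm:main}
There is a deterministic polynomial time algorithm that takes $n$ points $A$ in $\Q^d$ and parameters $0<\alpha<\gamma<1$, and outputs an ellipsoid $\Eh$ with
\[
|\Eh\cap A|\ge\Big(1-\frac{\alpha}{\gamma}\Big)n
\]
such that, for every ellipsoid $\Es$ with $|\Es\cap A|\ge(1-\alpha)n$,
\begin{equation}\label{eq:main}
r(\Eh)\le\xi\cdot r_\gamma(\Es),\qquad\text{where }\ \xi=(2d+2)^{\frac{\gamma}{(1-\gamma)d}} .
\end{equation}
In particular, if $\Es$ has condition number at most $\beta$, then
\begin{equation}\label{eq:beta}
\vol(\Eh)\le(2d+2)^{\frac{\gamma}{1-\gamma}}\cdot\beta^{\gamma d}\cdot\vol(\Es).
\end{equation}
\end{theorem}

For fixed $\gamma$ we have $\xi=1+O(\log d/d)$. So \eqref{eq:beta} says that $\Gamma\le(1+o(1))\beta^\gamma$ at miscoverage $\alpha/\gamma$, which replaces each of the constants $4$, $2$ and $c$ in \eqref{eq:old} by $1$. The theorem has content for every $\alpha\in(0,1)$, including the high breakdown setting $\alpha=1/2$. Taking $\gamma=\alpha/(\alpha+\eps)$ gives coverage $1-\alpha-\eps$ for an arbitrarily small $\eps>0$.

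\paragraph{Implications for particular shapes.} The larger gain lies in \eqref{eq:main}, where $\beta$ does not appear. The table compares the two bounds on $\Gamma$ for fixed $\gamma$ and integer $k$. In the first row $p>0$ is fixed, and in the other two $\beta\ge2$ and $1\le h\le k$.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c}
Semi-axes of $\Es$ & Bound \eqref{eq:old} & Theorem~\ref{thm:main}\\ \hline
$\sigma_j=j^{-p}$ & $d^{\Theta(p\gamma)}$ & $\xi\,(1-\gamma)^{-p}$\\
$h$ of length $\beta$, the rest of length $1$ & $\beta^{\Theta(\gamma)}$ & $\xi\,\beta^{\frac{\gamma}{1-\gamma}\cdot\frac hd}$\\
$h$ of length $1/\beta$, the rest of length $1$ & $\beta^{\Theta(\gamma)}$ & $\xi\,\beta^{h/d}$
\end{tabular}
\end{center}

The first row uses the fact that $(k!)^{1/k}/k$ decreases with $k$. In the other rows, polynomial $\beta$ and $h=o(d/\log d)$ give $\Gamma=1+o(1)$, where \eqref{eq:old} gives a power of $d$. When $\Es$ is a ball, we get coverage $1-\alpha-\eps$ with a loss of $(2d+2)^{\alpha/\eps}$ in volume. For fixed $\alpha$ and $\eps$ this improves on the factor $\exp(\widetilde O(\sqrt d))$ of \cite{GSSV25a}; an improvement for balls was asked for in \cite{GSSV25b}.

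Our second result says that the trimmed radius is the right answer for each shape separately, and not only for the worst shape with a given condition number.

\begin{itheorem}[Optimality for every profile]\label{ithm:hard}
Assume the SSE hypothesis and $\mathrm P\ne\mathrm{NP}$. Fix $0<\alpha<\gamma<1$, $\eps>0$, and any non-increasing $f:[0,1]\to[0,\infty)$. No polynomial time algorithm can replace $\xi$ by $d^{-\eps}$ in Theorem~\ref{thm:main}, even if it only competes with ellipsoids whose semi-axes are $\sigma_j=d^{f(j/d)}$. In particular, $\Gamma=\beta^{\gamma-\eps}$ cannot be achieved at miscoverage $\alpha/\gamma$.
\end{itheorem}

The formal statement is Theorem~\ref{thm:hard}. It concerns algorithms that output an ellipsoid, and it applies when $\beta$ is any fixed positive power of $d$. We do not determine the best $\Gamma$ for constant $\beta$.

Finally, Theorem~\ref{thm:main} extends to distributions. The corresponding statement in \cite[Corollary~1.2]{GSSV25b} uses uniform convergence over all ellipsoids, which takes $\Omega(d^2)$ samples. A standard compression argument makes the dependence on $d$ nearly linear.

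\begin{corollary}[Distributional version]\label{cor:dist}
Let $\alpha,\gamma,\eps,\delta\in(0,1)$ with $(1+\eps)\alpha<\gamma$. There is a polynomial time algorithm that takes
\[
n=\widetilde O\Big(\frac{d/\eps^2+\log(1/\delta)}{\alpha\eps^2}\Big)
\]
independent samples from an arbitrary distribution $\calD$ on $\Q^d$ and outputs an ellipsoid $\Eh$ with the following property. For each ellipsoid $\Es$ with $\mathbb P_\calD[\Es]\ge1-\alpha$, with probability at least $1-\delta$,
\[
\mathbb P_\calD[\Eh]\ge1-(1+\eps)\frac\alpha\gamma
\qquad\text{and}\qquad
r(\Eh)\le(1+\eps)\,\xi\, r_\gamma(\Es).
\]
\end{corollary}

\subsection{Technical Overview}

We call the points in $\Es$ \emph{inliers} and the others \emph{outliers}. In this overview all ellipsoids are centered at the origin.

\paragraph{Why the dual weights are not enough.} The algorithm of \cite{GSSV25b} repeatedly solves the dual of the MVEE program and deletes points in proportion to their dual weights. These weights treat long and short directions alike. Let $\alpha$ be small, spread the inliers evenly over $\pm\beta e_1,\pm e_2,\dots,\pm e_d$, and spread the outliers over $\pm\beta e_2,\dots,\pm\beta e_{h+1}$ with $h=\gamma d/2$. Each coordinate axis gets weight one, so only a $\gamma/2$ share of the deletions hit outliers. After $\alpha n/\gamma$ deletions about half of the outliers remain, and the volume is still too large by $\beta^{\gamma d/2}$. Most of the deletions went to short directions, where there was nothing to gain.

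\paragraph{Dividing the log-volume among the points.} We guess a length $t$, rescale so that $t=1$, and require all semi-axes of the enclosing ellipsoid $\{x:x^\top M^{-1}x\le1\}$ to be at least $1$. Let $F(S)$ be the least value of $\log\det M$ for such an ellipsoid around the set $S$. From the optimal $M$ and the dual weights $w_i$ we form the \emph{scores}
\[
z_i=w_i\,b_i^\top(\log M)\,b_i,\qquad b_i=M^{-1/2}a_i .
\]
They are nonnegative, they ignore directions of length $1$, and they add up to $F(S)$. The key fact (Lemma~\ref{lem:scores}) is that the scores of any subset $T\subseteq S$ add up to at most $F(T)$. In the language of \cite{Fei09}, the function $F$ is fractionally subadditive. The optimal ellipsoids for $S$ and $T$ need not share any axes, and we compare them using the operator monotonicity of the logarithm.

\paragraph{From scores to the trimmed radius.} Let $T$ be the set of inliers. While $F(S)>F(T)/(1-\gamma)$, the outliers hold more than a $\gamma$ share of the score. Deleting in proportion to the scores would then exhaust the outliers within $\alpha n/\gamma$ deletions. Hence we reach a set with $F(S)\le F(T)/(1-\gamma)$. In the original scale this reads
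\[
d\log r(\Eh)\le d\log t+\frac1{1-\gamma}\sum_{j=1}^d\log\max\{1,\sigma_j/t\} .
\]
At $t=\sigma_q$ the right side is exactly $d\log r_\gamma(\Es)$. The factor $\xi$ pays for the unknown center, and for rounding.

\paragraph{Hardness.} We start from graphs that either contain a set of measure about $1-\gamma$ whose neighborhood has about the same measure, or in which every set that is not tiny has almost all vertices as neighbors. Each vertex receives a large block of coordinates, scaled according to the longest $(1-\gamma)d$ axes of the profile. Each vertex also receives a cloud of points that fills the blocks of its neighbors. In the first case an ellipsoid can be thin on about a $\gamma$ fraction of the blocks. In the second case it must be thick on almost all of them, so its volume radius is close to the trimmed radius.

\subsection{Related Work}

\paragraph{Small volume confidence sets.} The closest work is \cite{GSSV25b}, which followed the study of Euclidean balls in \cite{GSSV25a}. We take from it the plan of alternating a dual ellipsoid program with deletions, and the idea of comparing two ellipsoids through the matrix $M^{1/2}QM^{1/2}$ at the contact points. There the comparison goes through the geometric Brascamp--Lieb inequality and a bound on the distance of the outliers, which is how $\beta$ enters. Our comparison never evaluates $Q$ at an outlier. The lift to dimension $d+1$ is classical \cite{Tod16}, and Corollary~\ref{cor:dist} combines known core-set constructions \cite{Kha96,KY05} with sample compression \cite{FW95}. Enclosing ellipsoids that leave out some points also arise in recent work on differential privacy \cite{MOS26}.

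\paragraph{Outlier removal.} Lowering weights in proportion to scores is the familiar filtering method of robust statistics \cite{DK23}, where the scores are justified by moment assumptions on the inliers. Lemma~\ref{lem:scores} takes the place of such assumptions. Dunagan and Vempala \cite{DV04} also remove outliers from arbitrary data, with the different goal of bounding the remaining points in terms of their own covariance. Bicriteria bounds of the form $(1/\gamma,1/(1-\gamma))$ are known for unbalanced graph cuts \cite{HKPS05}.

\paragraph{Robust subspace recovery and hardness.} For flat ellipsoids, Theorem~\ref{thm:main} returns volume zero when $\Es$ has dimension less than $(1-\gamma)d$. As $\gamma\downarrow\alpha$ this is the threshold found by Hardt and Moitra \cite{HM13}, who also linked subspace recovery to SSE. See \cite{JV26,LZ26} for recent work on that problem. The lower bound of \cite{GSSV25b} builds on \cite{HM13}. Ours builds on a hypergraph bisection theorem of Manurangsi \cite{Man17}, and borrows from \cite{GSSV25b} the device of padding with points at the origin.

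\section{Algorithm and Analysis}\label{sec:algorithm}

We first set up the convex program and its optimality conditions. We then prove the inequality for the scores, and finally assemble the algorithm. For a vector $z$ and a set of indices $T$ we write $z(T)=\sum_{i\in T}z_i$.

\subsection{Convex Program and KKT Conditions}

Let $(x_i)_{i\in S}$ be vectors in $\R^D$. The smallest origin-centered ellipsoid that contains them and the unit ball is described by
\[
\min\ \log\det Q^{-1}\quad\text{s.t.}\quad x_i^\top Qx_i\le1\ \ \forall i\in S,\qquad 0\prec Q\preceq I .
\]
We only use an approximate form of the KKT conditions of this program. For $w\in\R^S_{\ge0}$ let
\[
H_w=\sum_{i\in S}w_ix_ix_i^\top,\qquad M_w=\max(I,H_w),\qquad \ell_i(w)=x_i^\top M_w^{-1}x_i .
\]
Here $\max(I,H)$ is obtained from $H$ by replacing each eigenvalue $\lambda$ with $\max\{1,\lambda\}$. The matrix $\min(I,H)$ is defined in the same way.

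\begin{definition}
The weights $w\in\R_{\ge0}^S$ are \emph{$\eta$-balanced} if $\ell_i(w)\le1+\eta$ for all $i\in S$, and $\ell_i(w)\ge1$ whenever $w_i>0$.
\end{definition}

\begin{proposition}[Balanced weights]\label{prop:balanced}
Let $\eta\in(0,1)$, and let the entries of the $x_i$ be rationals or square roots of rationals. Rational $\eta$-balanced weights exist, and can be computed deterministically in time polynomial in the input length and $\log(1/\eta)$.
\end{proposition}

The proof is routine convex optimization and appears in Appendix~\ref{app:details}.

\subsection{Volume Approximation}

The next lemma is the core of the paper.

\begin{lemma}[Scores]\label{lem:scores}
Let $w$ be $\eta$-balanced for $(x_i)_{i\in S}$. Put $M=M_w$, $b_i=M^{-1/2}x_i$, and
\begin{equation}\label{eq:scores}
z_i=w_i\,b_i^\top(\log M)\,b_i .
\end{equation}
\begin{enumerate}[(a)]
\item All $z_i$ are nonnegative, and $z(S)=\log\det M$.
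\item If $T\subseteq S$ and $0\prec Q\preceq I$ satisfy $x_i^\top Qx_i\le1$ for all $i\in T$, then $z(T)\le\log\det Q^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrices $M$ and $H_w$ have a common eigenbasis, so
\[
W:=\sum_{i\in S}w_ib_ib_i^\top=M^{-1/2}H_wM^{-1/2}=\min(I,H_w)\preceq I .
\]

(a) Since $M\succeq I$, we have $\log M\succeq0$ and $z_i\ge0$. On an eigenvector of $H_w$ with eigenvalue at least $1$, the matrix $W$ acts as the identity. On the other eigenvectors $\log M$ vanishes. Hence $W\log M=\log M$, and $z(S)=\tr(W\log M)=\log\det M$.

(b) Let $P=M^{1/2}QM^{1/2}$. From $0\prec Q\preceq I$ we get $0\prec P\preceq M$. The logarithm is operator monotone, that is, $0\prec P\preceq M$ implies $\log P\preceq\log M$ \cite[Chapter~V]{Bha97}. Therefore
\[
\Delta:=\log M-\log P\succeq0,\qquad \tr\Delta=\log\det M-\log\det P=\log\det Q^{-1}.
\]
Take $i\in T$ with $w_i>0$. Since $\log P\preceq P-I$ and $w$ is balanced,
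\[
b_i^\top(\log P)\,b_i\le b_i^\top Pb_i-\norm{b_i}^2=x_i^\top Qx_i-\ell_i(w)\le0 .
\]
Thus $z_i\le w_i\,b_i^\top\Delta b_i$ for every $i\in T$. As $\Delta\succeq0$, we may extend the sum from $T$ to $S$ and then use $W\preceq I$:
\[
z(T)\le\sum_{i\in S}w_i\,b_i^\top\Delta b_i=\tr(W\Delta)\le\tr\Delta=\log\det Q^{-1}. \qedhere
\]
\end{proof}

To allow arbitrary centers we lift the points to $\R^{d+1}$. The height of the lift is chosen so that the constraint $Q\preceq I$ survives. Define
\[
\psi(y)=\big(y,\sqrt{d+1}\big)\in\R^{d+1},\qquad C_d=(d+1)\Big(1+\frac1d\Big)^{d/2}\le\sqrt e\,(d+1).
\]

\begin{lemma}[Lifting]\label{lem:lift}\leavevmode
\begin{enumerate}[(a)]
\item For every ellipsoid $E\subset\R^d$ of positive volume there is a matrix $Q\succ0$ with $\psi(y)^\top Q\,\psi(y)\le1$ for all $y\in E$ and $\det Q^{-1/2}=C_d\,r(E)^d$. If $0\in E$ and all semi-axes of $E$ are at least $1$, then moreover $Q\preceq I$.
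\item Let $M\succ0$. If $E=\{y\in\R^d:\psi(y)^\top M^{-1}\psi(y)\le1\}$ is nonempty, then it is an ellipsoid and $C_d\,r(E)^d\le\det M^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $E=\{y:\norm{B(y-c)}\le1\}$ with $B\succ0$, so that $\det B=r(E)^{-d}$. For $x=(y,s\sqrt{d+1})$ define
\[
x^\top Qx=\frac d{d+1}\norm{B(y-sc)}^2+\frac{s^2}{d+1}.
\]
This is at most $1$ when $s=1$ and $y\in E$. The linear map $x\mapsto(y-sc,s)$ has determinant $(d+1)^{-1/2}$. Hence
\[
\det Q=\Big(\frac d{d+1}\Big)^d\frac{(\det B)^2}{(d+1)^2}=C_d^{-2}\,r(E)^{-2d}.
\]
Under the additional hypotheses, $\norm{Bc}\le1$ and $B\preceq I$. Then
\[
\norm{B(y-sc)}^2\le(\norm y+|s|)^2\le\Big(1+\frac1d\Big)\norm y^2+(d+1)s^2 ,
\]
and so $x^\top Qx\le\norm y^2+\big(d+\frac1{d+1}\big)s^2\le\norm x^2$.

(b) Write $M=\left(\begin{smallmatrix}M_0&v\\ v^\top&\mu\end{smallmatrix}\right)$ and let $\Sigma=M_0-vv^\top/\mu$ be the Schur complement, so that $\det M=\mu\det\Sigma$. With $c=\sqrt{d+1}\,v/\mu$ and $u=(d+1)/\mu$, block inversion gives
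\[
\psi(y)^\top M^{-1}\psi(y)=(y-c)^\top\Sigma^{-1}(y-c)+u .
\]
If $E$ is nonempty then $u\le1$, and $E$ is an ellipsoid with
\[
r(E)^{2d}=(1-u)^d\det\Sigma=\frac{u(1-u)^d}{d+1}\det M\le\frac{d^d}{(d+1)^{d+2}}\det M=C_d^{-2}\det M .
\]
Here we used that $u(1-u)^d$ is largest on $[0,1]$ at $u=1/(d+1)$.
\end{proof}

\subsection{Algorithmic Guarantee}

A \emph{scoring rule} assigns to every nonempty $S\subseteq[n]$ a vector $z^S\in\R^n_{\ge0}$ supported on $S$. The algorithm in Figure~\ref{fig:alg} runs the same filter with polynomially many rules. The index $o$ is a guess for an inlier, and $t$ is a guess for $\sigma_q$. After clearing denominators, we assume that the points have integer coordinates.

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}\textbf{Filtering by Log-Volume Scores}\end{center}
\textbf{Input:} points $a_1,\dots,a_n\in\mathbb Z^d$, parameters $0<\alpha<\gamma<1$\\
\textbf{Output:} an ellipsoid $\Eh\subset\R^d$
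\begin{enumerate}
\item Set $m=\lfloor\alpha n/\gamma\rfloor$, $\eta=\gamma/(30d)$, $R=1+\lceil\max_{i,j}\norm{a_i-a_j}\rceil$ and $t_0=(2dR)^{-d}$. Let $\calT$ consist of the numbers $t_0(1+\frac1{10d})^j$, $j=0,1,\dots$, that are at most $R$.
\item For every $o\in[n]$ and $t\in\calT\cup\{0\}$:
\begin{enumerate}[(a)]
\item \emph{Scoring rule.} If $t>0$, then $z^S$ is the vector \eqref{eq:scores} for the points $x_i=\psi((a_i-a_o)/t)$, $i\in S$, rounded down to nonnegative rationals with total error at most $\eta$. If $t=0$, then $z^S$ is the indicator vector of a maximal linearly independent subfamily of $(a_i-a_o)_{i\in S}$.
\item \emph{Filter.} Start with $S=[n]$ and $u=(1,\dots,1)$. Repeat $m$ times, stopping early if $z^S=0$:
\begin{enumerate}[i.]
\item Let $\tau=\min\{u_i/z^S_i: z^S_i>0\}$ and replace $u$ by $u-\tau z^S$.
\item Delete from $S$ one index that attained the minimum.
\end{enumerate}
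\item \emph{Candidate.} Compute an ellipsoid containing $(a_i)_{i\in S}$ whose volume is at most $1+\eta$ times the least possible. If these points lie in a hyperplane, use a flat ellipsoid.
\end{enumerate}
\item Return a candidate of least volume.
\end{enumerate}
\end{tcolorbox}
\caption{The algorithm of Theorem~\ref{thm:main}.}\label{fig:alg}
\end{figure}

\begin{lemma}[Filter]\label{lem:filter}
Let $0\le m<n$, and let $S$ be the result of step 2(b) with any scoring rule. For every $T\subseteq[n]$ with $n-|T|\le\gamma(m+1)$ there is a set $S'\supseteq S$ such that
\begin{equation}\label{eq:filter}
(1-\gamma)\,z^{S'}(S')\le z^{S'}(T).
\end{equation}
\end{lemma}

\begin{proof}
For the analysis, let the filter run for one more round. If it meets a set $S'$ with $z^{S'}=0$ in one of these $m+1$ rounds, then that set contains $S$ and satisfies \eqref{eq:filter}. Otherwise the rounds start from sets $S_0\supset\dots\supset S_m=S$ and use step sizes $\tau_0,\dots,\tau_m\ge0$. The vector $u$ stays nonnegative, and each of the $m+1$ deleted indices has had its entry lowered from $1$ to $0$. With $O=[n]\setminus T$, we obtain
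\[
\sum_{j=0}^m\tau_j\,z^{S_j}(O)\le|O|\le\gamma(m+1)\le\gamma\sum_{j=0}^m\tau_j\,z^{S_j}(S_j).
\]
The $\tau_j$ are not all zero, so some $j$ has $z^{S_j}(O)\le\gamma\,z^{S_j}(S_j)$. Take $S'=S_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every candidate contains at least $n-m\ge(1-\alpha/\gamma)n$ points. There are $O(nd^2\log(2dR))$ pairs $(o,t)$. Each needs at most $n$ score computations and one MVEE computation \cite{GLS88,Tod16}. The running time is therefore polynomial; Appendix~\ref{app:details} accounts for the bit lengths.

Fix $\Es$ with semi-axes $\sigma_1\ge\dots\ge\sigma_d$, and let $k$ and $q$ be as in \eqref{eq:trimmed}. Let $T=\{i:a_i\in\Es\}$ and pick $o\in T$. We have $m<n$ and $n-|T|\le\alpha n\le\gamma(m+1)$, so Lemma~\ref{lem:filter} applies to $T$. It suffices to find one candidate that satisfies \eqref{eq:main}.

\emph{Case 1: $t_0\le\sigma_q\le R$.} Let $t$ be the largest element of $\calT$ with $t\le\sigma_q$. Then $\theta:=d\log(\sigma_q/t)$ lies in $[0,1/10]$. Put
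\[
L=\sum_{j=1}^d\log\max\{1,\sigma_j/t\}\ \le\ \theta+\sum_{j<q}\log\frac{\sigma_j}{\sigma_q}\ =\ \theta+k\log\frac{r_\gamma(\Es)}{\sigma_q}.
\]
Since $d\log t=d\log\sigma_q-\theta$ and $k=(1-\gamma)d$, this gives
\begin{equation}\label{eq:scale}
d\log t+\frac L{1-\gamma}\le d\log r_\gamma(\Es)+\frac\gamma{1-\gamma}\cdot\frac1{10}.
\end{equation}

Take the ellipsoid $(\Es-a_o)/t$ and lengthen to $1$ every semi-axis that is shorter than $1$. The result contains the origin and all the points $(a_i-a_o)/t$ with $i\in T$, and the product of its semi-axes is $e^L$. By Lemma~\ref{lem:lift}(a) there is a matrix $0\prec Q\preceq I$ with
\[
x_i^\top Qx_i\le1\quad\forall i\in T,\qquad\qquad\log\det Q^{-1}=2L+2\log C_d .
\]

Let $S$ be the set that survives in the run $(o,t)$, and let $S'\supseteq S$ be given by Lemma~\ref{lem:filter}. Let $M$ be the matrix from which $z^{S'}$ is computed. The scores were rounded down by at most $\eta$ in total. So Lemma~\ref{lem:scores}(a), inequality \eqref{eq:filter}, and Lemma~\ref{lem:scores}(b) for the set $T\cap S'$ give in turn
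\begin{equation}\label{eq:detM}
\log\det M-\eta\ \le\ z^{S'}(S')\ \le\ \frac{z^{S'}(T)}{1-\gamma}\ \le\ \frac{2L+2\log C_d}{1-\gamma}.
\end{equation}
The weights are $\eta$-balanced, so $x_i^\top((1+\eta)M)^{-1}x_i\le1$ for all $i\in S'$. Applying Lemma~\ref{lem:lift}(b) to $(1+\eta)M$ and undoing the translation and scaling yields an ellipsoid that contains $(a_i)_{i\in S}$. The candidate $E$ of this run has at most $1+\eta$ times its volume. Hence
\begin{align*}
d\log r(E)&\le d\log t+\tfrac12\log\det M+\tfrac{d+1}2\,\eta-\log C_d+\eta\\
&\le d\log t+\frac L{1-\gamma}+\frac\gamma{1-\gamma}\log C_d+\frac{d+4}2\,\eta&&\text{by \eqref{eq:detM}}\\
&\le d\log r_\gamma(\Es)+\frac\gamma{1-\gamma}\Big(\frac1{10}+\log(d+1)+\frac12+\frac1{12}\Big)&&\text{by \eqref{eq:scale}.}
\end{align*}
The last line also uses $(d+4)\eta/2\le\gamma/12$. As $\frac1{10}+\frac12+\frac1{12}<\log2$, this proves \eqref{eq:main}.

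\emph{Case 2: $\sigma_q>R$.} All points lie in a ball of radius $R<\sigma_q\le r_\gamma(\Es)$. Since $1+\eta\le\xi^d$, every candidate satisfies \eqref{eq:main}.

\emph{Case 3: $\sigma_q<t_0$.} We claim that $(a_i-a_o)_{i\in T}$ has rank at most $q-1$. If not, let $Y$ be a matrix whose columns are $q$ linearly independent vectors from this family. It has integer entries, so the product of its singular values is $\sqrt{\det Y^\top Y}\ge1$. Each singular value is at most $\sqrt d\,R$. Each column lies within $2\sigma_q$ of the span of the $q-1$ longest axes of $\Es$, so the smallest singular value is at most $2\sqrt d\,\sigma_q$. This gives $1\le(2dR)^d\sigma_q<1$, and the claim follows.

Now consider the run $(o,0)$ and the set $S'$ of Lemma~\ref{lem:filter}. Here $z^{S'}(S')$ is the rank of $(a_i-a_o)_{i\in S'}$, while $z^{S'}(T)\le q-1<(1-\gamma)d$ by the claim. By \eqref{eq:filter} that rank is less than $d$, so the candidate has volume zero.

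It remains to deduce \eqref{eq:beta}. If $\Es$ has condition number at most $\beta$, then $\sigma_d\ge r_\gamma(\Es)/\beta$. Therefore $r(\Es)^d\ge r_\gamma(\Es)^k\sigma_d^{\,d-k}\ge\beta^{-\gamma d}\,r_\gamma(\Es)^d$, and \eqref{eq:beta} follows from \eqref{eq:main}.
\end{proof}

\section{Computational Intractability}\label{sec:hard}

We use the SSE hypothesis in the form in which it is stated in \cite{Man17}.

\begin{conjecture}[SSE hypothesis \cite{RS10}]
For every $\eps>0$ there is a $\delta>0$ for which it is NP-hard to tell, given a regular edge-weighted graph, whether some set with a $\delta$ fraction of the vertices has edge expansion at most $\eps$, or all such sets have edge expansion at least $1-\eps$.
\end{conjecture}

\begin{theorem}[SSE-hardness for every profile]\label{thm:hard}
Assume the SSE hypothesis. Fix rationals $0<\alpha<\gamma<1$, a number $\eps>0$, and a non-increasing function $f:[0,1]\to[0,\infty)$. Let $\bar f=\frac1{1-\gamma}\int_0^{1-\gamma}f$. Given $n$ points in $\Q^d$, it is NP-hard to distinguish between:
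\begin{itemize}
\item YES: some ellipsoid $\Es$ with semi-axes $\sigma_j=d^{f(j/d)}$ contains at least $(1-\alpha)n$ of the points.
\item NO: every ellipsoid $E$ that contains at least $(1-\alpha/\gamma)n$ of the points has $r(E)>d^{\bar f-\eps}$.
\end{itemize}
\end{theorem}

Since $f$ is non-increasing, $r_\gamma(\Es)\le d^{\bar f}$ in the YES case. This gives the first assertion of Informal Theorem~\ref{ithm:hard}. For the second, fix any $b>0$, and let $f=b$ on $[0,1-\gamma]$ and $f=0$ elsewhere. Then $\Es$ has condition number $\beta=d^b$ and $r(\Es)\le\beta^{1-\gamma}$, while the NO case forces $r(E)>\beta^{1-\eps/b}$.

The reduction starts from the following result. For a hypergraph $H$ with nonempty hyperedges and a vertex set $W$, let $e(W)$ be the fraction of hyperedges contained in $W$.

\begin{theorem}[{Manurangsi \cite[Lemma~4]{Man17}}]\label{thm:man}
Assume the SSE hypothesis. For every $\delta>0$, it is NP-hard to distinguish between the following cases for a hypergraph $H=(V_H,E_H)$.
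\begin{itemize}
\item YES: $V_H$ has a partition into halves $W_0,W_1$ with $e(W_0),e(W_1)\ge1/2-\delta$.
\item NO: $e(W)\le\delta$ whenever $|W|\le|V_H|/2$.
\end{itemize}
\end{theorem}

We need a version in which $1/2$ is replaced by an arbitrary constant. In a graph, possibly with loops, let $\mu$ be the uniform probability measure on the vertices, and let $N(U)$ be the set of vertices adjacent to some vertex of $U$. Call the graph \emph{$\zeta$-dispersing} if $\mu(U)>\zeta$ implies $\mu(N(U))\ge1-\zeta$. This property becomes weaker as $\zeta$ grows.

\begin{lemma}\label{lem:disperser}
Assume the SSE hypothesis, and let $p,\zeta>0$ with $p+\zeta<1$. It is NP-hard to distinguish graphs that have a vertex set $U$ with $\mu(U)\ge p$ and $\mu(N(U))\le p+\zeta$ from $\zeta$-dispersing graphs.
\end{lemma}

\begin{proof}
Choose an integer $h$ with $2^{-h}\le\zeta/3$, and apply Theorem~\ref{thm:man} with $\delta=\zeta/3^{h+1}$. Let $G_1$ be the graph on $E_H$ in which two hyperedges are adjacent if they intersect; its complement is the biclique instance of \cite{Man17}. The reduction outputs the tensor power $G_1^{h}$, in which two $h$-tuples are adjacent if they are adjacent in every coordinate.

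\emph{Completeness.} For $x\in\{0,1\}^h$, let $V_x$ be the set of tuples whose $i$th hyperedge lies in $W_{x_i}$ for all $i$. These sets are disjoint, and no edge joins two different ones. Each has measure at least $(1/2-\delta)^h\ge2^{-h}(1-2h\delta)\ge2^{-h}(1-\zeta/3)$. Let $U$ be the union of $\pi2^h$ of them, where $\pi\in[p+\zeta/3,\,p+2\zeta/3]$. Then $\mu(U)\ge\pi-\zeta/3\ge p$. The set $N(U)$ avoids the remaining $V_x$, so $\mu(N(U))\le1-(1-\pi)(1-\zeta/3)\le p+\zeta$.

\emph{Soundness.} If $X\subseteq E_H$ has $\mu(X)>\delta$, then its union $W$ contains more than half of $V_H$. The hyperedges outside $N(X)$ lie in $V_H\setminus W$, so they have measure at most $\delta$. Thus $G_1$ is $\delta$-dispersing.

By induction it now suffices to show that the tensor product of two $\rho$-dispersing graphs is $3\rho$-dispersing. Let $\mu(U)>3\rho$. Write $U_u=\{u':(u,u')\in U\}$ and $X=\{u:\mu(U_u)>\rho\}$, so that $\mu(X)>2\rho$. For $u\in X$ we have $\mu(N(U_u))\ge1-\rho$. By Markov's inequality, for at least a $1-2\rho$ fraction of the vertices $v'$ of the second graph, the set $X_{v'}=\{u\in X:v'\in N(U_u)\}$ has measure at least $\mu(X)/2>\rho$. For these $v'$ we have $\mu(N(X_{v'}))\ge1-\rho$ and $N(X_{v'})\times\{v'\}\subseteq N(U)$. Hence $\mu(N(U))\ge(1-2\rho)(1-\rho)\ge1-3\rho$.
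\end{proof}

The second ingredient is an explicit cloud of points, no noticeable part of which fits into a thin ellipsoid.

\begin{lemma}\label{lem:cloud}
For every $\zeta>0$ there is an integer $J$ such that one can construct, in time polynomial in $d$, a multiset $\calG\subset\mathbb Z^d\cap[-J^2,J^2]^d$ with the following property. If $Q\succeq0$, $c\in\R^d$, and $(g-c)^\top Q(g-c)\le1$ for more than a $\zeta$ fraction of $g\in\calG$, then $\tr Q\le8$.
\end{lemma}

\begin{proof}
Let $\Omega\subseteq\{\pm1\}^d$ be a multiset of size $O(d^2)$ on which the coordinates are unbiased and $4$-wise independent \cite{ABI86}. Choose $J$ with $(11/12)^J+1/J\le\zeta$. Let $\calG$ list the vectors $g=\sum_{j=1}^Js_jy_j$ for all choices of $s_j\in[J]$ and $y_j\in\Omega$.

Suppose that $\tr Q>8$. For uniform $y\in\Omega$, the variable $y^\top Qy$ has mean $\tr Q$ and second moment $(\tr Q)^2+2\sum_{i\ne j}Q_{ij}^2\le3(\tr Q)^2$. By the Paley--Zygmund inequality it exceeds $\frac12\tr Q>4$ with probability at least $1/12$. So, except with probability $(11/12)^J$, some $y_j$ has $\norm{Q^{1/2}y_j}>2$. Condition on $y_1,\dots,y_J$, fix such a $j$, and condition on all coefficients other than $s_j$. The $J$ possible values of $Q^{1/2}g$ are more than $2$ apart, so at most one of them lies within distance $1$ of $Q^{1/2}c$. Hence $(g-c)^\top Q(g-c)\le1$ has probability at most $(11/12)^J+1/J\le\zeta$.
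\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We may assume that $f$ is a step function with rational values and breakpoints. Indeed, $f$ can be rounded down to such a function while lowering $\bar f$ by at most $\eps/2$, and lengthening the axes of an ellipsoid preserves its coverage.

Let $\zeta\le(\gamma-\alpha)/3$ be a small positive rational, to be fixed at the end. Set
\[
\lambda=1-\gamma+3\zeta<1,\qquad \nu=\frac\alpha{\gamma-2\zeta}<1 .
\]
Take a graph on a vertex set $V$ from Lemma~\ref{lem:disperser} with $p=1-\gamma+2\zeta$. Replacing every vertex by the same number of twins preserves both cases, so we may assume that $|V|$ exceeds any given constant. Let $K=|V|^{\lceil1/\zeta\rceil}$ and $d=|V|K$, so that $|V|\le d^\zeta$. Index the coordinates of $\R^d$ by $V\times[K]$. Take $J$ and $\calG$ from Lemma~\ref{lem:cloud}, and define
\[
\omega=J^2\lceil\sqrt d\,\rceil,\qquad\rho_j=\big\lfloor d^{f(\lambda j/K)}\big\rfloor\ge1\quad(j\in[K]).
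\]
For $u\in V$, let $D_u$ be the diagonal matrix whose entry at $(v,j)$ is $\rho_j$ if $v\in N(\{u\})$ and $1$ otherwise. The \emph{cloud} of $u$ is the multiset $\{D_ug/\omega:g\in\calG\}$. The instance consists of equally many copies of each cloud, padded with copies of the origin so that the clouds make up a $\nu$ fraction of all points. It is built in polynomial time.

\paragraph{Completeness.} Let $\mu(U)\ge1-\gamma+2\zeta$ and $\mu(N(U))\le\lambda$. Consider the origin-centered, axis-parallel ellipsoid whose semi-axis at $(v,j)$ is $\rho_j$ for $v\in N(U)$ and $1$ otherwise. For $u\in U$ these lengths dominate the entries of $D_u$, and $\norm{g/\omega}\le1$ for all $g\in\calG$. So the ellipsoid contains the origin and the cloud of every $u\in U$. It misses at most a fraction $\nu(\gamma-2\zeta)=\alpha$ of the points.

For $i\le|N(U)|K$, its $i$th longest semi-axis is $\rho_j$ with $j=\lceil i/|N(U)|\rceil$. Here $i/d\le j|N(U)|/d\le\lambda j/K$, so $\rho_j\le d^{f(i/d)}$. The other semi-axes equal $1\le d^{f(i/d)}$. Lengthening the axes gives the required $\Es$.

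\paragraph{Soundness.} Let the graph be $\zeta$-dispersing, and let $E$ miss at most an $\alpha/\gamma$ fraction of the points. We may assume that $E=\{x:(x-c)^\top Q(x-c)\le1\}$ with $Q\succ0$, because a flat ellipsoid lies in ellipsoids of arbitrarily small positive volume. The fraction of cloud points in $E$ is at least $1-\frac\alpha{\gamma\nu}=2\zeta/\gamma>2\zeta$. Let $U$ be the set of $u$ such that $E$ contains more than a $\zeta$ fraction of the cloud of $u$. Then $\mu(U)>\zeta$, and hence $\mu(N(U))\ge1-\zeta$.

For $u\in U$, Lemma~\ref{lem:cloud} applied to $D_uQD_u/\omega^2$ and the center $\omega D_u^{-1}c$ gives $\tr(D_uQD_u)\le8\omega^2$. Write $Q_{v,j}$ for the diagonal entry of $Q$ at $(v,j)$. As $U$ is nonempty and $D_u\succeq I$, we get
\[
\sum_{j=1}^K\rho_j^2\,Q_{v,j}\le8\omega^2\quad\text{for }v\in N(U),\qquad\qquad\sum_{j=1}^KQ_{v,j}\le8\omega^2\quad\text{for all }v\in V .
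\]
Hadamard's inequality, followed by the AM--GM inequality in each block, yields
\[
\det Q\le\prod_{v,j}Q_{v,j}\le\Big(\frac{8\omega^2}K\Big)^d\prod_{j=1}^K\rho_j^{-2|N(U)|}.
\]
Since $r(E)=(\det Q)^{-1/(2d)}$ and $\omega^2\le4J^4|V|K$, it follows that
\[
r(E)\ge\frac1{J^2\sqrt{32|V|}}\Big(\prod_{j=1}^K\rho_j\Big)^{(1-\zeta)/K}.
\]
Now $\rho_j\ge\frac12d^{f(\lambda j/K)}$. As $f$ is non-increasing and nonnegative,
\[
\frac1K\sum_{j=1}^Kf(\lambda j/K)\ge\frac1\lambda\int_0^\lambda f-\frac{f(0)}K\ge\frac{1-\gamma}\lambda\,\bar f-\frac{f(0)}K .
\]
Together with $|V|\le d^\zeta$, this gives
\[
\frac{\log r(E)}{\log d}\ge\frac{(1-\zeta)(1-\gamma)}{1-\gamma+3\zeta}\,\bar f-\frac\zeta2-o(1)\qquad\text{as }|V|\to\infty .
\]
The right side exceeds $\bar f-\eps$ once $\zeta$ is a small enough constant and $|V|$ is large enough.
\end{proof}

\section{Application to Learning from Samples}\label{sec:samples}

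To prove Corollary~\ref{cor:dist}, we replace the output of Theorem~\ref{thm:main} by a slightly larger ellipsoid that is determined by few sample points. The construction is a fixed step version of those in \cite{Kha96,KY05}. We include the proof because we need this exact form.

\begin{lemma}[Compression]\label{lem:compress}
Let $\eps\in(0,1)$. There are an integer $s=O(d\log(2d)/\eps^2)$ and a fixed map from sequences of at most $s$ points to ellipsoids with the following property. Given a finite nonempty $S\subset\Q^d$, one can find in time polynomial in the input length and $1/\eps$ a sequence of points of $S$ whose ellipsoid $E'$ contains $S$ and satisfies $r(E')\le(1+\eps)\,r(E)$ for all ellipsoids $E\supseteq S$.
\end{lemma}

\begin{proof}
If $S$ lies in a hyperplane, list a point of $S$, a point of $S$ farthest from it, and an affine basis of $S$. These determine a ball inside the affine hull of $S$ that contains $S$ and has volume zero. This case can be recognized from the sequence.

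Otherwise let $D=d+1$. Choose $x_1,\dots,x_D\in\psi(S)$ greedily, each at the largest distance $h_j$ from the span of the earlier ones. Set $G=\frac1D\sum_jx_jx_j^\top$ and $\tau=\frac\eps{(1+\eps)D}$. While some $x\in\psi(S)$ has $x^\top G^{-1}x>(1+\eps)D$, choose it and replace $G$ by $(G+\tau xx^\top)/(1+\tau)$. The sequence of chosen points determines $G$.

Initially $\det G=D^{-D}\prod_jh_j^2$. Each step raises $\log\det G$ by at least
\[
\log(1+\eps)-D\log(1+\tau)\ge\log(1+\eps)-\frac\eps{1+\eps}\ge\frac{\eps^2}8 .
\]
At all times $G$ is a convex combination of matrices $xx^\top$ with $x\in\psi(S)$. In the Gram--Schmidt basis of $x_1,\dots,x_D$ its $j$th diagonal entry is therefore at most $h_j^2$, and $\det G\le\prod_jh_j^2$. So there are at most $8D\log D/\eps^2$ steps.

Let $E'\supseteq S$ be the ellipsoid of Lemma~\ref{lem:lift}(b) for the final matrix $M=(1+\eps)DG$. Given $E\supseteq S$, take $Q$ from Lemma~\ref{lem:lift}(a). Then $\tr(QG)\le1$, so $\det(QG)\le D^{-D}$ by the AM--GM inequality. Thus $\det M\le(1+\eps)^D\det Q^{-1}$, and $r(E')^d\le(1+\eps)^{D/2}r(E)^d$. The claim follows from $D/2\le d$.
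\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dist}]
Run the algorithm of Theorem~\ref{thm:main} on the sample with parameters $\alpha'=(1+\eps/2)\alpha$ and $\gamma$. Apply Lemma~\ref{lem:compress} to the sample points that it covers, and output the resulting ellipsoid $\Eh$. By the Chernoff bound, $\Es$ misses at most $\alpha'n$ sample points except with probability $\exp(-\eps^2\alpha n/12)$. On this event the bound on $r(\Eh)$ holds.

The ellipsoid $\Eh$ always misses at most $\alpha'n/\gamma$ sample points. Let $p=(1+\eps)\alpha/\gamma$ and assume $n\ge8s/\eps$. Fix a sequence of at most $s$ indices, condition on the corresponding samples, and suppose that the ellipsoid they determine has miscoverage greater than $p$. The number of other samples that it misses is binomial, with mean $\bar m\ge(1-\eps/8)pn\ge\alpha n/2$. Moreover
\[
\alpha'n/\gamma\le(1-\eps/4)\,pn\le(1-\eps/8)\,\bar m .
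\]
So this ellipsoid misses at most $\alpha'n/\gamma$ samples with probability at most $\exp(-\eps^2\alpha n/256)$. By a union bound over the sequences, $\Eh$ has miscoverage greater than $p$ with probability at most $(n+1)^s\exp(-\eps^2\alpha n/256)$. For $n$ as in the statement, both failure probabilities are at most $\delta/2$.
\end{proof}

\appendix

\section{Algorithm Details}\label{app:details}

\begin{proof}[Proof of Proposition~\ref{prop:balanced}]
Let $\phi(\lambda)=\lambda$ for $\lambda\le1$ and $\phi(\lambda)=1+\log\lambda$ for $\lambda\ge1$. This function is concave and continuously differentiable, with $\phi'(\lambda)=1/\max\{1,\lambda\}$. Hence
\[
\Phi(w)=\tr\phi(H_w)-(1+\eta/2)\sum_{i\in S}w_i
\]
is concave and continuously differentiable, with $\partial_i\Phi(w)=\ell_i(w)-1-\eta/2$. The first term of $\Phi$ grows at most logarithmically, so $\Phi$ attains its maximum over $\R^S_{\ge0}$. At a maximizer, $w_i>0$ implies $\ell_i(w)=1+\eta/2$. Therefore $\sum_iw_i\le\sum_iw_i\ell_i(w)=\tr\min(I,H_w)\le D$, and the maximizer lies in the box $[0,D]^S$.

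Next we bound the variation of the gradient. The function $\phi'$ is $1$-Lipschitz. For symmetric matrices $H,H'$ with orthonormal eigenpairs $(\lambda_a,v_a)$ and $(\lambda'_b,v'_b)$, this gives
\[
\norm{\phi'(H)-\phi'(H')}_F^2=\sum_{a,b}\big(\phi'(\lambda_a)-\phi'(\lambda'_b)\big)^2\langle v_a,v'_b\rangle^2\le\norm{H-H'}_F^2 .
\]
Consequently $|\ell_i(w)-\ell_i(w')|\le\Lambda\norm{w-w'}_1$, where $\Lambda=1+\max_i\norm{x_i}^4$.

Put $\tau=\eta/(4\Lambda|S|)$. The function $\Phi$ is Lipschitz, and it can be evaluated to any precision in time polynomial in the input length and the number of bits required. So the ellipsoid method \cite{GLS88} finds, in polynomial time, a rational $w\in[0,D]^S$ with $\Phi(w)>\max\Phi-\tau\eta/8$. Moving one coordinate by $\tau$ in a direction in which the derivative exceeds $\eta/4$ would raise $\Phi$ by at least $\tau\eta/4-\Lambda\tau^2/2\ge\tau\eta/8$. No such move can stay in $\R^S_{\ge0}$. It follows that $\ell_i(w)\le1+3\eta/4$ for all $i$, and $\ell_i(w)\ge1+\eta/4$ whenever $w_i\ge\tau$. Finally, set all coordinates smaller than $\tau$ to zero. This changes each $\ell_i$ by at most $\Lambda\tau|S|=\eta/4$, so the resulting weights are $\eta$-balanced.
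\end{proof}

\paragraph{Bit lengths in the filter.} The score \eqref{eq:scores} equals $w_i\,x_i^\top g(H_w)\,x_i$, where $g(\lambda)=0$ for $\lambda\le1$ and $g(\lambda)=(\log\lambda)/\lambda$ otherwise. Since $g$ is $1$-Lipschitz, the scores can be approximated to any precision in polynomial time. In step 2(a) we replace each score by a nonnegative integer multiple of $\eta/(3n)$ that is at most the score and within $\eta/n$ of it. The filter is unchanged if a score vector is multiplied by a positive constant, so we may regard the scores as integers of polynomial length. Each round then multiplies a common denominator of $u$ by one of these integers, and $u$ stays in $[0,1]^n$. There are fewer than $n$ rounds, so all numbers have polynomial length.

\end{document}
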